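\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\def\bI{\mathbf{I}}
\def\bC{\mathbf{C}}
\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}
\def\bJ{\mathbf{J}}
\def\bS{\mathbf{S}}
\def\bW{\mathbf{W}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\btheta{\boldsymbol{\theta}}
\def\calB{\mathcal{B}}
\def\calE{\mathcal{E}}
\def\calY{\mathcal{Y}}
\def\calZ{\mathcal{Z}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Limits of Multimodal Edge Learning\\ with One Modality per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

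\begin{abstract}
Sensing-aware federated learning scores each modality and activates the best one. We show that a suite of modalities can be far better than any of its members, even though no sample is sensed twice, and we determine by how much. For Gaussian sensing noise and features with a Gaussian envelope, we derive the exact minimax exponent of the non-convex stationarity error, over all adaptive sensing policies and learning algorithms, for every suite and every noisy deployment sensor. Each sensor defines a complex ellipsoid. The suite matches the learning exponent of the deployment sensor if and only if that sensor's ellipsoid lies in the \emph{polynomial hull} of the suite's ellipsoids. The same hull determines the sensing floor on the clean loss, up to factors that depend only on the dimension. Two modalities act as their matrix geometric means. For many modalities with strong directional noise, the noise level in decibels is divided by the Waldschmidt constant of their reliable directions.
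\end{abstract}

\section{Introduction}
\label{sec:intro}
Edge devices train on data acquired through imperfect sensors. Karbalayghareh, Love, and Brinton~\cite{KLB} describe each modality by a noise covariance $\bSigma^{(m)}$ in a shared feature space and let a device activate one modality at a time. Treating the gradient perturbation as unbiased, they bound the convergence of federated learning (FL) and rank modalities by the alignment $\tr(\bG\bSigma^{(m)})$ with a loss-sensitivity matrix $\bG$. Their later work~\cite{KLB2} adds over-the-air aggregation.

These results describe an upper bound for one algorithm. They leave open what the hardware itself permits: which sensors are good enough for a task, and which floor no algorithm can remove. The difficulty is that anisotropic covariances are not ordered. Different modalities corrupt different directions, and their readings cannot be fused because they belong to different samples.

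We answer both questions. Given $n$ samples, the best stationarity error for a model deployed on a given noisy sensor is $n^{-\alpha+o(1)}$, where $\alpha$ solves an obstacle problem in $\C^d$ (Theorem~\ref{thm:rate}). This yields a necessary and sufficient hardware condition for $\alpha=1$ (Theorem~\ref{thm:hull}). The sensors that satisfy it can be much less noisy than every physical one. On the clean loss, the floor is of order $\kappa_\star/\ln n$, where $\kappa_\star$ is an alignment coefficient of the whole suite (Theorem~\ref{thm:floor}). We solve the hardware condition in closed form for two modalities, and asymptotically for any number of strongly directional ones (Theorem~\ref{thm:wald}). For generic sensors in three dimensions, the latter answer is governed by Nagata's conjecture on plane curves.

The closest earlier work is the following. \emph{Deconvolution} with one Gaussian noise law has logarithmic rates for rough targets~\cite{CH,DM} and can have polynomial rates for very smooth ones~\cite{BC}. \emph{Heterogeneous noise} is treated in~\cite{DeM} for scalar data and in~\cite{DCD} for isotropic noise, where Gaussian sensors are totally ordered. \emph{Noise-free projections} determine a compactly supported law when their directions lie on no algebraic hypersurface~\cite{CFR}. Among the methods we use, two-point bounds evaluated by one-variable complex analysis appear in~\cite{PW}, and matrix geometric means enter composite quantum testing through a tensor-power inequality in~\cite{MSW}. We also rely on the Bargmann transform~\cite{Barg}, Siciak's extremal functions~\cite{Sic}, H\"ormander's estimates~\cite{Hor}, and Waldschmidt's use of them~\cite{Wal}. Pluripotential forms of Nagata's conjecture appear in~\cite{Niv}. To our knowledge, the exact exponent and the hull condition are new.

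Communication is taken to be error-free and computation is unrestricted, so every limit below is due to sensing.

\section{System Model}
\label{sec:model}
A server and its devices draw $n$ independent samples $(s,y)$ from an unknown population $P$. Here $s\in\R^d$ is a clean feature vector and $y$ is a label in a finite set $\calY$. The trained model will run on a \emph{deployment sensor} with noise covariance $\bC_0$, so the objective is
\begin{align}
F(\btheta)\triangleq\E f(\btheta;s+v_0,y),\qquad v_0\sim\mathcal N(0,\bC_0).
\end{align}
We treat both $\bC_0\succ0$ and the clean loss $\bC_0=0$.

\subsection{Sensing Model}
Let $m\in[M]$ index the available device--modality pairs, which we call the \emph{suite}. As in~\cite{KLB}, a sample sensed with modality $m$, power $p$, and resolution $q$ is observed as $(x,y)$, where
\begin{align}
x=s+v,\qquad v\sim\mathcal N\bigl(0,\bSigma^{(m)}/(pq)\bigr),
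\end{align}
and $v$ is independent of $(s,y)$. Each sample is sensed once. Let $\bC_m\succeq0$, $\bC_m\neq0$, be the covariance at the largest power and resolution. Lower settings can be simulated by adding noise, so we may assume that only the largest are used. All covariances are known. Put
\begin{align}
\bS_m\triangleq\bI+\bC_m,\qquad m=0,1,\ldots,M.
\end{align}

A \emph{scheme} chooses the modality of each sample from the earlier observations, possibly at random, and finally outputs $\hat\btheta$. The minimax stationarity error is
\begin{align}
\calE_n\triangleq\sup_f\ \inf_{\rm scheme}\ \sup_P\ \E\|\nabla F(\hat\btheta)\|^2,
\end{align}
where $f$ and $P$ range over the classes in Section~\ref{sec:conv}.

\begin{remark}
The modalities of a suite must observe the same population. If populations differ across devices, the results apply to each device with its own on-board suite and local loss.
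\end{remark}

\section{Convergence Analysis}
\label{sec:conv}
Write $\gamma_{\bS}=\mathcal N(0,\bS)$, $\gamma=\gamma_{\bI}$, and $\ell=\ln n$. We assume A1--A3 when $\bC_0\succ0$, and A1, A2, A4 when $\bC_0=0$.
\begin{enumerate}[leftmargin=*,label=\emph{A\arabic*.}]
\item \emph{Gaussian envelope:} $P(ds,y)=\rho_y(s)\gamma(ds)$ with $\sum_y\rho_y\le K$, for a fixed $K\ge2$. No smoothness is required. Any other nondegenerate Gaussian envelope reduces to this one by whitening.
\item \emph{Smooth loss:} $f\ge0$ is $1$-smooth in $\btheta$, and $f(0;\cdot,y)$ is $\gamma_{\bS_0}$-integrable. The loss may be non-convex and $\btheta$ may have any dimension.
\item \emph{Bounded gradient variance:} For every $\btheta$ there is a vector $c$ with $\int\|\nabla f(\btheta;x,y)-c\|^2\gamma_{\bS_0}(dx)\le1$ for all $y$.
\item \emph{Structured sensitivity:} For a fixed $\bG\succ0$, the map $x\mapsto\nabla f(\btheta;x,y)$ is $1$-Lipschitz for the norm $\|x\|_{\bG}=(x^\top\bG x)^{1/2}$. Also $\|\nabla f(\btheta;0,y)-\nabla f(\btheta;0,y')\|\le1$ for all $y,y'$.
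\end{enumerate}
The symbols $c_d,c_d'$ denote positive constants that depend only on $d$ and may change between uses.

An upper semicontinuous function on $\C^d$ is \emph{plurisubharmonic} (psh) if it is subharmonic on every complex line. The basic example is $\ln|H|$ for an entire function $H$. Let
\begin{align}
Q(z)\triangleq\min_{m\in[M]}z^*\bS_mz,\qquad z\in\C^d .
\end{align}
Call a psh function $u$ \emph{admissible} if
\begin{align}
u(z)\le\min\{|\im z|^2,\ Q(z)-1\}\quad\text{for all }z. \label{eq:adm}
\end{align}
The first obstacle will express A1, and the second what the data reveal. The constant $-1$ is admissible. Let $U$ be the supremum of all admissible functions. Since the obstacles are continuous, the upper regularization of $U$ is admissible, so $U$ itself is admissible. Define
\begin{align}
\alpha\triangleq\min_{z\in\C^d}\bigl\{z^*\bS_0z-U(z)\bigr\}. \label{eq:alpha}
\end{align}
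The function in braces is lower semicontinuous, equals $1$ at the origin, and is at least $z^*\bC_0z$. For $\bC_0\succ0$ the minimum is therefore attained, and $0<\alpha\le1$.

\subsection{A Common Representation of All Modalities}
For a bounded function $h$ on $\R^d$ and an entire function $H$, let
\begin{align}
\calB h(z)&\triangleq\int h(s)\,e^{z^\top s-z^\top z/2}\,\gamma(ds),\\
\|H\|_{\bS}^2&\triangleq\frac{\det\bS}{\pi^d}\int_{\C^d}|H(z)|^2e^{-z^*\bS z}\,dz.
\end{align}
For $\bS=\bI+\bC$, let $h_{\bS}(x)=\E[h(s)\mid s+v=x]$, where $s\sim\gamma$ and $v\sim\mathcal N(0,\bC)$. Sensing turns the measure $h\gamma$ into $h_{\bS}\gamma_{\bS}$. The next lemma collects classical facts~\cite{Barg}. It says that all sensors observe the same entire function, in different norms.

\begin{lemma}
\label{lem:barg}
We have $\|h_{\bS}\|_{L^2(\gamma_{\bS})}=\|\calB h\|_{\bS}$, and
\begin{align}
|\calB h(z)|^2&\le\|h\|_\infty^2\,e^{|\im z|^2}, \label{eq:prior}\\
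|H(z)|^2&\le\|H\|_{\bS}^2\,e^{z^*\bS z}. \label{eq:point}
\end{align}
\end{lemma}
\begin{proof}
The functions $e^{\bS}_\beta(z)=(\bS^{1/2}z)^\beta/\sqrt{\beta!}$ form an orthonormal basis for $\|\cdot\|_{\bS}$. The orthonormal Hermite basis $\psi^{\bS}_\beta$ of $L^2(\gamma_{\bS})$ has generating function $\sum_\beta\psi^{\bS}_\beta(x)e^{\bS}_\beta(z)=e^{z^\top x-z^\top\bS z/2}$. Integrate this against $h_{\bS}\gamma_{\bS}$ and use $\E e^{z^\top v}=e^{z^\top\bC z/2}$ to get
\begin{align}
\calB h=\textstyle\sum_\beta\langle h_{\bS},\psi^{\bS}_\beta\rangle\,e^{\bS}_\beta. \label{eq:herm}
\end{align}
This proves the isometry. Taking absolute values in the definition of $\calB$ gives~\eqref{eq:prior}, and Cauchy--Schwarz gives~\eqref{eq:point}.
\end{proof}

\subsubsection{A one-round scheme}
Fix $\eta>0$, let $n\ge M$, and choose the least $D$ with $(1+\eta)^{-D}\le1/n$. Each modality senses $\lfloor n/M\rfloor$ samples. For each label $y$ and each $|\beta|\le D$, it uploads the sample mean of $\mathbf 1\{y_i=y\}\psi^{\bS_m}_\beta(x_i)$. Let $\hat H_{m,y}$ be the polynomial with these coefficients in the basis $e^{\bS_m}_\beta$. The server picks a population $\hat\rho$ satisfying A1 that minimizes
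\begin{align}
J(\hat\rho)=\textstyle\sum_{m,y}\|\calB\hat\rho_y-\hat H_{m,y}\|^2_{(1+\eta)\bS_m}
\end{align}
to within $1/n$. Its objective $\hat F$ is smooth and nonnegative, so gradient descent finds $\hat\btheta$ with $\|\nabla\hat F(\hat\btheta)\|^2\le1/n$.

\begin{lemma}
\label{lem:scheme}
Let $\Delta_y=\calB(\hat\rho_y-\rho_y)$, $\delta_y^2=\sum_m\|\Delta_y\|^2_{(1+\eta)\bS_m}$, and $A=K^2+n\sum_y\delta_y^2$. Then
\begin{align}
\E\textstyle\sum_y\delta_y^2&\le13KM^2(1+1/\eta)^d/n, \label{eq:delta}\\
|\Delta_y(z)|^2&\le\delta_y^2\,e^{(1+\eta)Q(z)}, \label{eq:data}\\
|\Delta_y(z)|^2&\le A\exp\bigl\{\ell\,U\bigl(z\sqrt{(1+\eta)/\ell}\bigr)\bigr\}. \label{eq:master}
\end{align}
\end{lemma}
\begin{proof}
By A1 and~\eqref{eq:herm}, each uploaded coefficient is unbiased. For fixed $m,\beta$, the variances sum over $y$ to at most $2KM/n$. We have $\|e^{\bS}_\beta\|^2_{(1+\eta)\bS}=(1+\eta)^{-|\beta|}$, and these weights sum to $(1+1/\eta)^d$. Since $\sum_y\|\calB\rho_y\|_{\bS_m}^2\le K$, the omitted coefficients contribute at most $K/n$ per modality. Hence $\E J(\rho)\le3KM^2(1+1/\eta)^d/n$. Now $\sum_y\delta_y^2\le4J(\rho)+2/n$ gives~\eqref{eq:delta}.

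Inequality~\eqref{eq:data} follows from~\eqref{eq:point}. By~\eqref{eq:prior} and~\eqref{eq:data}, the function $\ell^{-1}\ln\bigl(|\Delta_y(z\sqrt{\ell/(1+\eta)})|^2/A\bigr)$ is admissible. It is thus at most $U$, which is~\eqref{eq:master}.
\end{proof}

\subsubsection{Indistinguishable populations}
For the converses we turn $U$ back into a bounded perturbation of the population.

\begin{lemma}
\label{lem:two}
Let $h$ be real, with $|h|\le1$, $\int h\,d\gamma=0$, and $\|\calB h\|^2_{\bS_m}\le1/(2n)$ for all $m\in[M]$. For $g\in L^2(\gamma_{\bS_0})$ and the loss $f=(\theta-g(x))^2/2$, every scheme has worst-case error at least $\frac1{16}(\int g\,h_{\bS_0}d\gamma_{\bS_0})^2$.
\end{lemma}
\begin{proof}
Take a constant label and the populations $(1+h)\gamma$ and $\gamma$. By Lemma~\ref{lem:barg}, one observation has $\chi^2$-divergence at most $1/(2n)$ under every modality. The chain rule bounds the Kullback--Leibler divergence of the adaptive transcripts by $1/2$, so their total variation distance is at most $1/2$. Since $\nabla F(\theta)=\theta-\E g$, Le Cam's two-point bound applies to the two values of $\E g$.
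\end{proof}

\begin{lemma}
\label{lem:real}
Fix $z_0\in\C^d$, $\lambda\in(0,1)$, and $\delta>0$. For all large $t$, with $w=\sqrt t\,z_0$, there is a complex function $h$ with $\|h\|_\infty\le(4/\lambda)^{d/2}$ such that $H=\calB h$ satisfies
\begin{align}
\ln|H(w)|^2&\ge t\,(U(z_0)-\delta), \label{eq:peak}\\
\ln|H(z)|^2&\le B(z)-\lambda|z-w|^2/4, \label{eq:env}
\end{align}
where $B(z)=\min\{|\im z|^2,\ Q(z)-(1-\lambda)t\}$.
\end{lemma}
\begin{proof}
Radial mollification at scale $\varepsilon$ does not decrease $U$, and raises each quadratic in~\eqref{eq:adm} by $O(\varepsilon^2)$. Subtracting $\delta/2$ therefore gives a smooth admissible $u_1$ with $u_1(z_0)\ge U(z_0)-\delta/2$. Put
\[
u=(1-\lambda)u_1+\lambda\bigl(|\im z|^2-|z-z_0|^2/2\bigr).
\]
The bracket is the real part of a holomorphic quadratic, so $u$ is psh. Also $u(z_0)\ge u_1(z_0)$. Since $|\im z|^2\le Q(z)$,
\begin{align}
\varphi(z)\triangleq t\,u(z/\sqrt t)\le B(z)-\lambda|z-w|^2/2. \label{eq:phi}
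\end{align}
Moreover $\varphi=\varphi(w)+O(\sqrt t)$ on the unit ball about $w$.

H\"ormander's theorem~\cite[Thm.~4.4.2]{Hor} states that, for psh $\psi$ on $\C^d$ and a $\bar\partial$-closed $(0,1)$-form $\zeta\in L^2(e^{-\psi})$, the equation $\bar\partial r=\zeta$ has a solution with
\[
\int|r|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\zeta|^2e^{-\psi}.
\]
Take $\psi=\varphi+2d\ln|z-w|$ and $\zeta=\bar\partial\chi$. Here $\chi$ is a translate of a fixed cutoff, equal to $1$ near $w$ and supported in the unit ball about $w$. Then $H_0=\chi-r$ is entire. As $|z-w|^{-2d}$ is not integrable at $w$, we have $r(w)=0$ and $H_0(w)=1$. Furthermore,
\[
\int|H_0|^2e^{-\varphi}(1+|z-w|^2)^{-d-2}\le e^{-\varphi(w)+O(\sqrt t)}.
\]
The sub-mean inequality on unit balls and~\eqref{eq:phi} give
\begin{align*}
\ln|H_0(z)|^2\le{}&-\varphi(w)+B(z)-\lambda|z-w|^2/2\\
&+O(\sqrt t+|z-w|).
\end{align*}
Thus $H=e^{\varphi(w)/2-\delta t/4}H_0$ satisfies~\eqref{eq:peak} and~\eqref{eq:env} for large $t$.

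Finally, use the inversion $h(s)=\E H(s+iV)$, $V\sim\gamma$, familiar from~\cite{Stef}. The bound on $\|h\|_\infty$ follows by integrating~\eqref{eq:env}. For real $x$ and an independent $V'\sim\gamma$, the mean value property gives $\calB h(x)=\E H(x+V'+iV)=H(x)$. Hence $\calB h=H$.
\end{proof}

\subsection{Main Convergence Result}

\begin{theorem}
\label{thm:rate}
Let $\bC_0\succ0$. Under A1--A3, for every suite,
\begin{align}
\calE_n=n^{-\alpha+o(1)},
\end{align}
with $\alpha$ given by~\eqref{eq:alpha}. The non-adaptive one-round scheme attains $O(\ell^{2d}n^{-\alpha})$, and $\calE_n=\Omega(1/n)$ always holds.
\end{theorem}
\begin{proof}
Both $\hat\rho$ and $\rho$ have total mass one, so $\nabla f$ may be centered at the vector $c$ of A3. Cauchy--Schwarz and Lemma~\ref{lem:barg} give
\begin{align}
\sup_{\btheta}\|\nabla\hat F(\btheta)-\nabla F(\btheta)\|^2\le|\calY|\textstyle\sum_y\|\Delta_y\|^2_{\bS_0}. \label{eq:unif}
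\end{align}
Take $\eta=1/\ell$, so that $\E A=O(\ell^d)$. By~\eqref{eq:master} and~\eqref{eq:alpha},
\[
|\Delta_y(z)|^2e^{-z^*\bS_0z}\le A\,n^{-\alpha}e^{z^*\bS_0z/\ell}.
\]
The integral over $|z|^2\le R\ell$ is therefore $O(A\ell^dn^{-\alpha})$. By~\eqref{eq:prior}, the left side is also at most $K^2e^{-z^*\bC_0z}$. The remaining integral is thus $O(1/n)$ for a large constant $R$. This proves the upper bound.

For the converse, use Lemma~\ref{lem:two} with $g=h_{\bS_0}/\|\calB h\|_{\bS_0}$. This loss satisfies A2 and A3, so
\begin{align}
\calE_n\ge\|\calB h\|_{\bS_0}^2/16 \label{eq:low}
\end{align}
for every $h$ allowed there. The choice $h(s)=\sin(s_1)/\sqrt{2n}$ gives $\calE_n=\Omega(1/n)$, which settles $\alpha=1$.

If $\alpha<1$, apply Lemma~\ref{lem:real} at a minimizer $z_0$ of~\eqref{eq:alpha}, with $t=\ell$ and $\delta=\lambda<(1-\alpha)/2$. By~\eqref{eq:env}, \eqref{eq:peak}, and~\eqref{eq:point},
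\[
\max_{m\in[M]}\|H\|^2_{\bS_m}=O(n^{-1+\lambda}),\qquad\|H\|^2_{\bS_0}\ge n^{-\alpha-\lambda}.
\]
By the isometry, each squared norm is the sum of those for $\re h$ and $\im h$. Keep the part with the larger $\bS_0$-norm. Subtracting its mean lowers all squared norms by the same amount, which must be $O(n^{-1+\lambda})=o(n^{-\alpha-\lambda})$. After multiplication by $n^{-\lambda}$, the function meets the conditions of Lemma~\ref{lem:two} for large $n$. Then~\eqref{eq:low} gives $\calE_n=\Omega(n^{-\alpha-3\lambda})$, and $\lambda$ is arbitrarily small.
\end{proof}

Training on the deployment sensor itself gives $\alpha=1$. We now identify all suites that do as well. Let
\[
E_m=\{z\in\C^d:z^*\bS_mz\le1\},\qquad E=\textstyle\bigcup_{m\in[M]}E_m,
\]
so that a better sensor has a larger ellipsoid. The \emph{polynomial hull} $\widehat E$ is the set of $z$ with $|T(z)|\le\max_E|T|$ for every complex polynomial $T$. Let $\Phi$ be the largest psh function below $Q$. By maximality, $\Phi(z)\ge|z|^2$ and $\Phi(cz)=|c|^2\Phi(z)$ for $c\in\C$. The function $\ln\Phi$ is also psh, because $|e^{b^\top z}|^2\Phi(z)=\Phi(e^{b^\top z}z)$ is psh for every $b\in\C^d$. Define the \emph{effective noise level}
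\begin{align}
\nu\triangleq\max_{|z|=1}\Phi(z)-1.
\end{align}

\begin{theorem}[Hardware achievability]
\label{thm:hull}
Under the conditions of Theorem~\ref{thm:rate},
\begin{align}
\alpha=1\iff E_0\subseteq\widehat E\iff\Phi(z)\le z^*\bS_0z\ \ \forall z. \label{eq:hull}
\end{align}
If $(1+\eta)E_0\subseteq\widehat E$ for some $\eta>0$, then for all $n\ge M$,
\begin{align}
\calE_n\le27\,|\calY|\,KM^2(1+1/\eta)^{2d}/n. \label{eq:param}
\end{align}
\end{theorem}
\begin{proof}
We first recall why $\widehat E=\{\Phi\le1\}$; cf.~\cite{Sic}. Polynomial hulls coincide with psh hulls~\cite[Thm.~4.3.4]{Hor}, so $\widehat E\subseteq\{\Phi\le1\}$. Conversely, let $\Phi(z)<1$ and $|T|\le1$ on $E$. Since $E$ is invariant under $z\mapsto e^{i\phi}z$, each homogeneous part $T_k$ has $|T_k|\le1$ on $E$. For $k\ge1$, the psh function $|T_k|^{2/k}$ is then below $Q$, hence below $\Phi$. So $|T(z)|\le(1-\sqrt{\Phi(z)})^{-1}$. Applying this to powers of $T$ gives $z\in\widehat E$. Points with $\Phi(z)=1$ follow by scaling, as $\widehat E$ is closed. This proves the second equivalence.

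Since $U+1\le\Phi$, the last condition in~\eqref{eq:hull} implies $\alpha=1$. Suppose instead that $z_0^*\bS_0z_0=(1-4b)\Phi(z_0)$ with $z_0\ne0$ and $0<b<1/4$. Put $a=1/\ln((1+\nu)/b)$ and
\[
u(z)=(1-b)\,a\ln\bigl(e\Phi(z)/a\bigr)-b\re(z^\top z)-1.
\]
This function is psh. The inequality $\ln(ex)\le x$ and the bound $\Phi\le(1+\nu)|z|^2$ give
\[
a\ln(e\Phi/a)\le\min\{\Phi,\ 1+b|z|^2\}.
\]
The first bound yields $u\le\Phi-1$. The second, together with $\re(z^\top z)=|z|^2-2|\im z|^2$, yields $u\le2b|\im z|^2$. So $u$ is admissible. Scale $z_0$ so that $\Phi(z_0)=a$. Then $u(z_0)\ge(1-2b)a-1$, and hence $\alpha\le1-2ab<1$.

Finally, let $(1+\eta)^2\Phi(z)\le z^*\bS_0z$. Because $\ln|\Delta_y|^2$ is psh, $Q$ may be replaced by $\Phi$ in~\eqref{eq:data}. Integration gives $\|\Delta_y\|^2_{\bS_0}\le(1+1/\eta)^d\delta_y^2$. Now~\eqref{eq:delta} and~\eqref{eq:unif} imply~\eqref{eq:param}.
\end{proof}

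In particular, a suite can replace an isotropic sensor $\bC_0=\nu_0\bI$ with no loss of exponent exactly when $\nu_0\ge\nu$. The constant in~\eqref{eq:param} depends on the covariances only through the margin $\eta$.

\begin{corollary}[Comparison of suites]
\label{cor:compare}
Consider two suites with positive definite noise covariances. The first has at least the exponent of the second for every $\bC_0\succ0$ if and only if its hull contains the hull of the second. Hence a modality is redundant exactly when its ellipsoid lies in the hull of the others.
\end{corollary}
\begin{proof}
Replacing $Q$ by $\Phi$ in~\eqref{eq:adm} does not change the admissible functions. A larger hull means a smaller $\Phi$, a smaller $U$, and a larger $\alpha$. Conversely, take each modality of the second suite as the deployment sensor and apply~\eqref{eq:hull}.
\end{proof}

\subsection{Implications for the Sensing Floor}
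We turn to the clean loss. Define the \emph{blind frequencies} and the \emph{suite alignment} by
\begin{align}
\calZ&\triangleq\{\xi\in\R^d:U(i\xi)=|\xi|^2\},\\
\kappa_\star&\triangleq\max_{\xi\in\calZ}\,(\xi^\top\bG^{-1}\xi)^{-1}.
\end{align}
The set $\calZ$ is closed and omits the origin, and the next proof shows that it is nonempty. Like $U$, it depends on the suite only through $\widehat E$.

\begin{proposition}
\label{prop:kappa}
With maxima taken over $\xi^\top\bG^{-1}\xi=1$,
\[
0<\max_\xi\min_m\xi^\top\bC_m\bS_m^{-1}\xi\le\kappa_\star\le\max_\xi\min_m\xi^\top\bC_m\xi .
\]
In particular, $\kappa_\star\le\min_m\tr(\bG\bC_m)$. If $\bG=\bI$, then also $\kappa_\star\le\ln(1+\nu)$.
\end{proposition}
\begin{proof}
The affine function $u_\xi(z)=2\xi^\top\im z-|\xi|^2$ lies below $|\im z|^2$ and touches it at $i\xi$. Moreover,
\begin{align}
\min_z\{z^*\bS_mz-u_\xi(z)\}=\xi^\top\bC_m\bS_m^{-1}\xi. \label{eq:affine}
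\end{align}
So $\xi\in\calZ$ whenever this is at least $1$ for all $m$. That gives the lower bound, which is positive because every $\bC_m\neq0$. Conversely, $\xi\in\calZ$ and~\eqref{eq:adm} force $\xi^\top\bC_m\xi\ge1$ for all $m$.

For the last claim, let $\xi\in\calZ$ and $e^{t_0}=|\xi|^2$. The convex function $k(t)=\max_{|z|^2\le e^t}U(z)$ lies below $e^t$ and touches it at $t_0$. Therefore
\[
e^{t_0}(1+t-t_0)\le k(t)\le(1+\nu)e^t-1 .
\]
Taking $t=t_0-\ln(1+\nu)$ gives $|\xi|^2\ln(1+\nu)\ge1$.
\end{proof}

\begin{theorem}[Sensing floor]
\label{thm:floor}
Let $\bC_0=0$. Under A1, A2, and A4, for every suite and all sufficiently large $n$,
\begin{align}
c_d\,\frac{\kappa_\star}{\ln n}\le\calE_n\le c_d'\,\frac{\kappa_\star}{\ln n}.
\end{align}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Run the scheme with $\eta=1/\ell$. The measure $\mu_y=(\hat\rho_y-\rho_y)\gamma$ has Fourier transform $\hat\mu_y(\xi)=\Delta_y(i\xi)e^{-|\xi|^2/2}$. By semicontinuity, $U(i\xi)\le|\xi|^2-c$ on $\{\xi^\top\bG^{-1}\xi\le1/(2\kappa_\star)\}$ for some $c>0$. So~\eqref{eq:master} gives
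\[
|\hat\mu_y(\xi)|^2=O(An^{-c})\quad\text{for }\xi^\top\bG^{-1}\xi\le\ell/(4\kappa_\star).
\]
Rescale a fixed band-limited Schwartz probability density to get a density $k$ with spectrum in this ellipsoid and $\int\|s\|_{\bG}^2k(s)\,ds\le c_d\kappa_\star/\ell$.

Fix a label $y_0$ and put $g_y=\nabla f(\btheta;\cdot,y)-\nabla f(\btheta;0,y_0)$. Then $\nabla\hat F-\nabla F=\sum_y\int g_y\,d\mu_y$, and $\|g_y(s)\|\le1+\|s\|_{\bG}$. The measures $|\mu_y|$ have total mass at most $2$. By A4, replacing each $\mu_y$ with $\mu_y*k$ changes the sum by at most $2\sqrt{c_d\kappa_\star/\ell}$.

By Fourier inversion, $\|\mu_y*k\|_\infty=O(\sqrt{A\ell^dn^{-c}})$. The integral of $g_y$ against $\mu_y*k$ over $|s|\le\ell$ is thus $O(\ell^{d+1}\sqrt{A\ell^dn^{-c}})$. The rest is $O(1/\ell)$, since $|\mu_y|*k$ has bounded second moment. These bounds are uniform in $\btheta$, and $\E A=O(\ell^d)$. The upper bound follows.

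\emph{Lower bound.} Lemma~\ref{lem:real} loses a small power of $n$, which we must now recover. Let $\xi_0\in\calZ$ attain $\kappa_\star$. Apply the lemma with $z_0=i\xi_0$, $t=2\ell$, $\lambda=1/8$, and a small $\delta$. Let
\[
R=\max_z|H(z)|e^{-|\im z|^2/2}
\]
be attained at $a+i\xi$. By~\eqref{eq:peak}, $R\ge n^{-\delta}$. Then~\eqref{eq:env} gives $|a+i\xi-w|^2\le64\delta\ell$. Hence, for small $\delta$,
\begin{align}
|a|\le8\sqrt{\delta\ell},\qquad0<\xi^\top\bG^{-1}\xi\le3\ell/\kappa_\star. \label{eq:loc}
\end{align}

Write $\gamma$ also for the Gaussian density, and consider the short-time Fourier transform $V\psi(x,\zeta)=\int\psi(s)\gamma(s-x)e^{i\zeta^\top s}ds$. We have $|Vh(x,\zeta)|=|H(x+i\zeta)|e^{-|\zeta|^2/2}$. So $b(s)=h(s+a)e^{i\xi^\top s}/R$ satisfies $\|Vb\|_\infty=1$ and $|\int b\,d\gamma|=1$.

The inversion formula for $V$~\cite[Ch.~11]{Gro} gives $|\int b\psi|\le N(\psi)\triangleq c_d\|V\psi\|_{L^1}$ for Schwartz $\psi$. The seminorm $N$ is translation invariant and continuous on the Schwartz space. Choose an even smooth probability density $k$, supported in the unit ball and depending only on $d$, with $N(k*\gamma-\gamma)\le1/2$. Then $h_1(s)=e^{-i\xi^\top s}(b*k)(s)$ satisfies
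\begin{align}
\|h_1\|_\infty\le N(k),\qquad\Bigl|\int h_1e^{i\xi^\top s}\,d\gamma\Bigr|\ge\frac12. \label{eq:h1}
\end{align}

Up to phases, $Rh_1$ is an average of translates $h(\cdot+x)$ with $|x|\le|a|+1$. By~\eqref{eq:env} and~\eqref{eq:loc}, each translate has
\begin{align*}
\|H(\cdot+x)\|_{\bS_m}^2&=O(n^{-7/4})\int e^{2\|\bS_m\||z||x|-|z-w|^2/32}dz\\
&\le n^{-7/4+O(\sqrt\delta)+o(1)}.
\end{align*}
Thus $\|\calB h_1\|^2_{\bS_m}=o(1/n)$ for small $\delta$. In particular, the mean of $h_1$ tends to zero.

By~\eqref{eq:h1}, one of $\re h_1,\im h_1$ has inner product at least $1/8$ in modulus with one of $\cos(\xi^\top s),\sin(\xi^\top s)$. Center the former and divide it by $2N(k)$. Divide the latter by $(\xi^\top\bG^{-1}\xi)^{1/2}$ and call it $g$, so that A4 holds. Lemma~\ref{lem:two} and~\eqref{eq:loc} give $\calE_n\ge c_d\kappa_\star/\ell$.
\end{proof}

\section{Optimal Sensing Configuration}
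\label{sec:config}
By Theorems~\ref{thm:rate} and~\ref{thm:floor}, splitting the samples equally among all modalities attains the optimal exponent and the optimal order of the floor. It remains to evaluate the hull.

\subsection{Two Modalities and Commuting Suites}
Suppose that $\bS_m=\bW^\top\bD_m\bW$ for $m\in[M]$, with $\bW$ real and invertible and $\bD_m$ diagonal. This holds for commuting covariances, and for \emph{any} two modalities. For a probability vector $\pi$, let $\bS(\pi)=\bW^\top(\prod_m\bD_m^{\pi_m})\bW$. When $M=2$ and $\pi=(1-t,t)$, this is the weighted geometric mean~\cite{KA}
\[
\bS_1^{1/2}\bigl(\bS_1^{-1/2}\bS_2\bS_1^{-1/2}\bigr)^t\bS_1^{1/2}.
\]

\begin{proposition}[Geometric mean law]
\label{prop:mean}
For such a suite,
\begin{align}
\Phi(z)=\min_\pi z^*\bS(\pi)z. \label{eq:mean}
\end{align}
Suppose also that $\bS_0\succeq\bS(\pi)$ and A1--A3 hold. If modality $m$ is chosen with probability $\pi_m$, one sensed sample gives an unbiased estimate of $\nabla F(\btheta)$ with variance at most $K|\calY|$.
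\end{proposition}
\begin{proof}
Change variables in $\C^d$ so that $\bW=\bI$. The function $\ln z^*\bS(\pi)z$ is jointly convex in $\pi$ and $(\ln|z_j|)_j$. Its minimum over $\pi$ is convex and nondecreasing in $(\ln|z_j|)_j$, hence psh. So the right side of~\eqref{eq:mean} is psh and below $Q$, and therefore below $\Phi$.

Conversely, suppose $\Phi$ is below the forms of two positive diagonal matrices $\bD,\bD'$. For $0<t<1$, the function $\zeta\mapsto\Phi\bigl((\bD'\bD^{-1})^{(t-\zeta)/2}z\bigr)$ is bounded and subharmonic on the strip $0\le\re\zeta\le1$. On both edges it is at most $z^*\bD^{1-t}\bD'^{\,t}z$, so the same holds at $\zeta=t$. Induction on $M$ proves~\eqref{eq:mean}.

Monomials are orthogonal for every diagonal $\bD$, with $\|z^\beta\|^2_{\bD}=\beta!\prod_jD_{jj}^{-\beta_j}$. Jensen's inequality for conditional expectations and the AM--GM inequality give
\[
\|\calB h\|^2_{\bS_0}\le\|\calB h\|^2_{\bS(\pi)}\le\textstyle\sum_m\pi_m\|\calB h\|^2_{\bS_m}.
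\]
Thus $(h_{\bS_m})_m\mapsto h_{\bS_0}$ extends to a contraction on the $\pi$-weighted sum of the spaces $L^2(\gamma_{\bS_m})$. Its adjoint maps $g$ to $(g_m)_m$ with
\[
\textstyle\sum_m\pi_m\langle g_m,h_{\bS_m}\rangle=\langle g,h_{\bS_0}\rangle,\quad\sum_m\pi_m\|g_m\|^2\le\|g\|^2.
\]
Apply it to each coordinate of $\nabla f(\btheta;\cdot,y)-c$ to get $g_{m,y}$, and report $c+g_{m,y}(x)$. Taking $h=\rho_y$ shows unbiasedness, and A1 and A3 bound the variance.
\end{proof}

Stochastic gradient descent with these estimates reaches error $O\bigl(F(\btheta_0)/n+\sqrt{K|\calY|F(\btheta_0)/n}\bigr)$ by~\cite{GL}. This guarantee depends neither on $d$ nor on the noise levels.

\subsection{Many Directional Modalities}
Let $\bC_m=\bC_m'+\sigma^2\bJ_m$, with fixed $\bC_m',\bJ_m\succeq0$ and $\bJ_m\ne0$. As $\sigma$ grows, modality $m$ stays reliable only on $V_m=\ker\bJ_m\subset\C^d$. The \emph{Waldschmidt constant} $\omega$ of these subspaces is the infimum of $k/r$ over nonzero homogeneous polynomials of degree $k$ that vanish to order at least $r\ge1$ on $\bigcup_mV_m$. It satisfies $1\le\omega\le M$.

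\begin{theorem}
\label{thm:wald}
As $\sigma\to\infty$, each single modality has effective noise level $\Theta(\sigma^2)$, whereas the suite has
\begin{align}
\nu=\sigma^{2/\omega+o(1)}.
\end{align}
\end{theorem}
\begin{proof}
A single modality has $\Phi(z)=z^*\bS_mz$, which gives the first claim. Let $T$ have degree $k$ and vanishing order $r$ as above. For every $m$,
\begin{align*}
|T(z)|^2&=O\bigl(|z|^{2k-2r}\operatorname{dist}(z,V_m)^{2r}\bigr)\\
&=O\bigl(\sigma^{-2r}(z^*\bS_mz)^k\bigr).
\end{align*}
So a fixed multiple of the psh function $\sigma^{2r/k}|T|^{2/k}$ lies below $Q$. Hence $1+\nu=\Omega(\sigma^{2r/k})$, which proves the lower bound.

Conversely, suppose $1+\nu\ge\sigma^{2\tau}$ along a sequence $\sigma\to\infty$, with $\tau>0$. The psh functions $\varphi_\sigma=\ln(\Phi/(1+\nu))$ are below $\ln|z|^2$ and have maximum $0$ on the unit ball. By the compactness of such families, a subsequence converges in $L^1_{\rm loc}$ to a psh function $\varphi\not\equiv-\infty$ with $\varphi\le\ln|z|^2$.

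Fix $a\in V_m$. For $|z-a|\le1/\sigma$ we have $\Phi(z)\le z^*\bS_mz=O(1)$, so $\varphi_\sigma\le\tau\ln\sigma^{-2}+O(1)$. For $|z-a|\le1$ we have $\varphi_\sigma\le O(1)$. The maximum of a psh function over a ball is convex in the logarithm of the radius. Interpolating and passing to the limit,
\[
\varphi(z)\le\tau\ln|z-a|^2+O(1),\qquad|z-a|\le1 .
\]

We finish as in~\cite{Wal}. For each integer $j\geq1$, the H\"ormander--Bombieri theorem~\cite[Sec.~4.4]{Hor} provides an entire $T\not\equiv0$ with
\[
\int|T|^2e^{-j\varphi}(1+|z|^2)^{-3d}<\infty .
\]
The bound $\varphi\le\ln|z|^2$ makes $T$ a polynomial of degree at most $j+3d$. The local bound makes it vanish to order greater than $\tau j-d$ on every $V_m$. Its homogeneous parts do the same, since the $V_m$ are linear subspaces. So $\omega\le(j+3d)/(\tau j-d)$ for large $j$, and $\tau\le1/\omega$.
\end{proof}

\begin{corollary}
\label{cor:nagata}
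Suppose each modality has one reliable direction.
\begin{enumerate}
\item If $d=2$ and the directions are distinct, then $\nu=\sigma^{2/M+o(1)}$.
\item If $d=3$ and $M\ge10$, then $\nu=\sigma^{2/\sqrt M+o(1)}$ for almost every choice of directions if and only if Nagata's conjecture holds for $M$ points. In particular, this formula holds for every square $M\ge16$.
\end{enumerate}
\end{corollary}
\begin{proof}
A binary form with $M$ distinct zeros of order $r$ has degree at least $Mr$, and equality is possible. For $d=3$, almost every real configuration is a very general set of $M$ points in the projective plane. Counting coefficients gives $\omega\le\sqrt M$. Nagata's conjecture, in its equivalent form with equal multiplicities, states that a curve with multiplicity $r$ at all these points has degree greater than $r\sqrt M$. Nagata proved it for squares~\cite{Nag}. For other $M$ it is equivalent to $\omega\ge\sqrt M$, because $\sqrt M$ is irrational.
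\end{proof}

Part 1 shows that the geometric mean law already fails for three modalities. There each $\det\bS_m$ is of order $\sigma^2$, and so is the determinant of every iterated geometric mean. Such means can certify at best a noise level of order $\sigma$, while the true level is $\sigma^{2/3+o(1)}$.

\section{Numerical Results}
\label{sec:num}
The following values come from the formulas above, with $\bG=\bI$; no simulation is involved.

First let $\bC_1=\mathrm{diag}(0,99)$ and $\bC_2=\mathrm{diag}(99,0)$. Both modalities have alignment $99$, as does every average of their covariances. By~\eqref{eq:mean}, $\nu=9$. Alternating between them therefore replaces the sensor $\bC_0=9\bI$, whose alignment is $18$, and no better isotropic sensor. For this $\bC_0$, either modality alone has $\alpha\le10/11$ by~\eqref{eq:affine}.

Next let $d=M=10$, and let modality $m$ add noise of variance $1023$ to coordinate $m$ only. Then $\nu=1024^{1/10}-1=1$, and the alignment drops from $1023$ to $10$.

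Finally, let $d=2$ and $\bC_m=a_ma_m^\top$, where $a_m$ is the unit vector at angle $\pi m/M$. By Proposition~\ref{prop:kappa}, each modality alone has $\kappa_\star\ge1/2$, while the suite has $\kappa_\star\le\sin^2(\pi/2M)$. Committing to any one modality thus raises the clean floor by a factor $\Omega(M^2)$.

\section{Conclusion}
\label{sec:concl}
When each sample is sensed once, the learning exponent and the order of the sensing floor depend on a suite only through the polynomial hull of its ellipsoids. This gives an exact hardware condition and a complete test for redundant modalities, and it shows that selecting one best modality can cost a power of the sample size. The results assume known Gaussian noise and a Gaussian feature envelope. Apart from Proposition~\ref{prop:mean}, the bounds are for fixed feature dimension. Their sharp dependence on $d$, and efficient computation of the hull for general suites, are left open.

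\begin{thebibliography}{99}
\bibitem{KLB} M. Karbalayghareh, D. J. Love, and C. G. Brinton, ``Distributed edge learning under imperfect data sensing,'' arXiv:2607.18649, 2026.
\bibitem{KLB2} M. Karbalayghareh, D. J. Love, and C. G. Brinton, ``Learning OTA: A unified framework for edge sensing, computation, and communication,'' arXiv:2610.04718, 2026.
\bibitem{CH} R. J. Carroll and P. Hall, ``Optimal rates of convergence for deconvolving a density,'' \emph{J. Amer. Statist. Assoc.}, vol. 83, 1988.
\bibitem{DM} J. Dedecker and B. Michel, ``Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension,'' \emph{J. Multivariate Anal.}, vol. 122, 2013.
\bibitem{BC} C. Butucea and F. Comte, ``Adaptive estimation of linear functionals in the convolution model and applications,'' \emph{Bernoulli}, vol. 15, 2009.
\bibitem{DeM} A. Delaigle and A. Meister, ``Density estimation with heteroscedastic error,'' \emph{Bernoulli}, vol. 14, 2008.
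\bibitem{DCD} G. Daras, Y. Cherapanamjeri, and C. Daskalakis, ``How much is a noisy image worth? Data scaling laws for ambient diffusion,'' in \emph{Proc. ICLR}, 2025.
\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford, ``A sharp form of the Cram\'er--Wold theorem,'' \emph{J. Theoret. Probab.}, vol. 20, 2007.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.
\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Barg} V. Bargmann, ``On a Hilbert space of analytic functions and an associated integral transform, Part I,'' \emph{Comm. Pure Appl. Math.}, vol. 14, 1961.
\bibitem{Sic} J. Siciak, ``Extremal plurisubharmonic functions in $\C^N$,'' \emph{Ann. Polon. Math.}, vol. 39, 1981.
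\bibitem{Hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{Wal} M. Waldschmidt, ``Propri\'et\'es arithm\'etiques de fonctions de plusieurs variables (II),'' in \emph{S\'eminaire P. Lelong 1975/76}, Lecture Notes in Math., vol. 578. Springer, 1977.
\bibitem{Niv} S. Nivoche, ``Transcendental versions in $\C^n$ of the Nagata conjecture,'' arXiv preprint, 2019.
\bibitem{Stef} L. A. Stefanski, ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Comm. Statist. Theory Methods}, vol. 18, 1989.
\bibitem{Gro} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.
\bibitem{KA} F. Kubo and T. Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol. 246, 1980.
\bibitem{GL} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
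\bibitem{Nag} M. Nagata, ``On the 14-th problem of Hilbert,'' \emph{Amer. J. Math.}, vol. 81, 1959.
\end{thebibliography}

\end{document}
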